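# Synchronization of weakly coupled oscillators through first-order reactions: how many species are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical oscillators which are weakly coupled through an environment synchronize when the coupling has the right sign, but for a population of cells this sign cannot be chosen. We ask whether a wrong sign can be corrected by passing the secreted substance through a network of first-order reactions, and how large the network must be. Synchronization here means linear stability of the synchronized oscillation for all sufficiently weak positive coupling. For oscillators with one input and one output, a suitable network exists whenever the output and the phase response share a harmonic. If the dominant harmonic of their interaction has index at most $M$, and the cycles of the network have affinity at most $\mathcal F$, we prove that the number of species needed in the worst case is, within absolute constant factors, $\sqrt M+M/(1+\mathcal F)$. Driven cycles thus give a quadratic saving over cascades and detailed-balanced networks. When the first harmonic dominates, five species suffice.

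## 1. Introduction

This paper concerns the extent to which chemistry taking place outside a population of oscillating cells can make them synchronize. We consider $n$ identical oscillators, coupled through an environment containing $p$ chemical species:

$$\dot x_k=f(x_k,\langle c,y\rangle),\qquad 1\le k\le n,\tag{1.1}$$

$$\dot y=-Ly+\frac{\beta}{n}\sum_{j=1}^n h(x_j)\,b.\tag{1.2}$$

Here $x_k\in\mathbb R^d$, $y\in\mathbb R^p$, and the functions $f:\mathbb R^d\times\mathbb R\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R$ are smooth. Each cell secretes at the rate $h$. The vector $b\ge0$ specifies which species are secreted, and $c\ge0$ specifies which are sensed. The matrix $L$ describes first-order conversion and decay. We call $(f,h)$ the **oscillator** and $(L,b,c)$ the **medium**.

The system belongs to the class studied by Katriel [7]. He showed that for small $|\beta|$ the synchronized oscillation is stable if $\sigma\beta>0$ and unstable if $\sigma\beta<0$, where $\sigma$ is an explicit integral. He also observed that for cells $\beta$ is a ratio of volumes, and hence positive. If $\sigma<0$, one therefore cannot simply reverse the coupling. Can one change the medium instead, and how many species does this take?

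As an illustration, take the oscillator

$$\dot u=(1-u^2-v^2)u-v+\langle c,y\rangle,\qquad \dot v=u+(1-u^2-v^2)v,\qquad h=2+v.\tag{1.3}$$

A single species decaying at rate $\kappa$ gives $\sigma=-\frac12(1+\kappa^2)^{-1}$, the wrong sign for every $\kappa$. We shall see that no medium with two species helps. On the other hand, a chain $Y_1\to Y_2\to Y_3\to\emptyset$ with all rates equal to $\kappa$, in which $Y_1$ is secreted and $Y_3$ is sensed, gives

$$\sigma=\frac{\kappa^2(1-3\kappa^2)}{2(1+\kappa^2)^3}.$$

This is positive when the reactions are slow.

It is well known that lags in the coupling can change the stability of synchrony [13]. Delays and filters have been designed for this purpose in [9, 14]. The closest of these works is that of Watanabe, Kato, Shirasaka and Nakao [14], who find the optimal filter of given $L^2$ norm. Their filter is not required to be positive, or to be realized by finitely many species. Since long chains approximate delays [11], one expects that some medium will succeed. The difficulty is to determine its size.

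Several limitations of first-order networks are known. Aldous and Shepp [1] proved that no network with $p$ states produces a more precise delay than a chain, whose relative spread is $p^{-1/2}$. The sharpness of a resonance is bounded by a multiple of $p$ [6]. It is also bounded by a multiple of the cycle affinity, as conjectured by Barato and Seifert [2] and proved by Ohga, Ito and Kolchinsky [12]. The number of states needed for several sharp resonances has recently been bounded in [3].

These results suggest that acting on the $M$-th harmonic should take about $M^2$ species by means of a precise delay, or about $M$ species by means of a selective resonance. We show that the correct order is $\sqrt M$, and we determine how it grows when the affinity is restricted. We are not aware of earlier bounds for this problem.

In section 2 we define the relevant quantities and recall the sign condition. Section 3 contains the main result, Theorem 3.1. In section 4 we prove the upper bound, using a chain which feeds a ring. In section 5 we prove the lower bound, by constructing $\lambda$–$\omega$ oscillators which resist all small media at once. Section 6 gives small explicit bounds for oscillators with simple spectra, and section 7 discusses the scope of the results.

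## 2. Media, affinity and the sign condition

In a **medium** we require that $b,c\ge0$, that the off-diagonal entries of $L$ are nonpositive, and that the eigenvalues of $L$ have positive real parts. Thus $L$ is a nonsingular M-matrix, and $k_{ij}=-L_{ji}$ is the rate of the reaction $Y_i\to Y_j$. We shall use the following standard facts ([4], Ch. 6): $e^{-rL}\ge0$ for $r\ge0$, $L^{-1}\ge0$, $\det L>0$, and the principal submatrices of $L$ are again nonsingular M-matrices. Inequalities between matrices are entrywise. The **transfer function** of the medium is

$$G(s)=\langle c,(s+L)^{-1}b\rangle=\int_0^\infty e^{-sr}\langle c,e^{-rL}b\rangle\,dr .$$

Consider a cycle $i_1\to\cdots\to i_l\to i_1$ of $l\ge3$ distinct species, with positive forward rates. Its affinity is

$$\log\frac{k_{i_1i_2}k_{i_2i_3}\cdots k_{i_li_1}}{k_{i_2i_1}k_{i_3i_2}\cdots k_{i_1i_l}},$$

taken to be $+\infty$ if the denominator vanishes. This is the free energy, in units of $k_BT$, spent in one turn of the cycle. The **affinity of the medium** is the largest affinity of a cycle, or $0$ if there are no cycles. It vanishes for cascades, and whenever the conversions satisfy detailed balance.

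**Assumption 2.1.** The equation $\dot x=f(x,0)$ has a linearly stable periodic solution $\bar x(t)$. That is, the Floquet multiplier $1$ is simple and the others lie in the open unit disk. Time is scaled so that the minimal period is $2\pi$.

This assumption is in force throughout. Let $q(t)$ be the periodic solution of $\dot q=-f_x(\bar x,0)^*q$ with $\int_0^{2\pi}\langle q,\dot{\bar x}\rangle\,dt=1$. Writing $\xi$ for the second argument of $f$, we define the phase response and the output by

$$Z(t)=\langle f_\xi(\bar x(t),0),q(t)\rangle=\sum_m Z_me^{imt},\qquad H(t)=h(\bar x(t))=\sum_m H_me^{imt}.$$

We set

$$\psi(r)=\int_0^{2\pi}Z(t)\dot H(t-r)\,dt=\sum_{m\ne0}\gamma_me^{-imr},\qquad \gamma_m=2\pi im\,\overline{Z_m}H_m.\tag{2.1}$$

The coefficients $\gamma_m$ decay rapidly, and $\gamma_{-m}=\overline{\gamma_m}$. For our system, Theorems 3.1 and 4.1 of [7] give the following.

**Lemma 2.1 (Katriel).** *For small $\beta>0$ the system (1.1),(1.2) has a synchronized periodic solution $x_1=\cdots=x_n$, which tends to $x_k=\bar x$, $y=0$ as $\beta\to0$. Let*

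$$\sigma=\int_0^\infty\langle c,e^{-rL}b\rangle\,\psi(r)\,dr=\sum_{m\neq0}\gamma_mG(im).\tag{2.2}$$

*There is $\beta_0>0$ such that, for all $0<\beta<\beta_0$ and all $n\ge2$, this solution is linearly stable if $\sigma>0$ and unstable if $\sigma<0$.*

We say that the medium **synchronizes** the oscillator if this solution is linearly stable for all $n\ge 2$ and all sufficiently small $\beta>0$. A medium with $G\equiv0$ never synchronizes, since the cells then have no influence on $\langle c,y\rangle$ and the multiplier $1$ has multiplicity $n$.

If $\psi\equiv0$, then $\sigma=0$ for every medium. We exclude this degenerate case, in which $Z$ and $H$ share no harmonic. The **dominant harmonic** of an oscillator with $\psi\not\equiv0$ is the least $m\ge1$ at which $|\gamma_m|$ is maximal.

## 3. The number of species needed for synchronization

In what follows $0\le\mathcal F\le\infty$, and $M/(1+\infty)=0$.

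**Theorem 3.1.** *Let $M$ and $p$ be positive integers.*

*(i) For every oscillator with $\psi\not\equiv0$ and dominant harmonic at most $M$, there is a medium with $\sigma>0$ which has affinity $\mathcal F$ and at most*

$$55\sqrt M+\frac{800\,M}{1+\mathcal F}$$

*species. It consists of a chain of identical steps, followed by one ring of identical steps.*

*(ii) There is a planar polynomial oscillator, with $h>0$ on its limit cycle, with $\psi\not\equiv0$, and with*

$$\gamma_m=0\quad\text{for}\quad |m|>48\,p\,\min(p,1+\mathcal F),$$

*such that $\sigma<0$ for every medium which has at most $p$ species, affinity at most $\mathcal F$, and $G\not\equiv0$.*

Let $P(M,\mathcal F)$ be the least $p$ such that every oscillator with $\psi\not\equiv0$ and dominant harmonic at most $M$ is synchronized by some medium with at most $p$ species and affinity at most $\mathcal F$. The medium may depend on the oscillator.

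**Corollary 3.1.** *For all $M\ge1$ and $0\le\mathcal F\le\infty$,*

$$\frac1{55}\Big(\sqrt M+\frac{M}{1+\mathcal F}\Big)\le P(M,\mathcal F)\le800\Big(\sqrt M+\frac{M}{1+\mathcal F}\Big).$$

A wrong sign can therefore always be corrected, but no fixed number of species serves for all oscillators. Cascades and detailed-balanced networks need a number of species of order $M$. Driving a cycle reduces this in proportion to the affinity, until $\mathcal F$ is of order $\sqrt M$. Beyond that point, further driving gains at most a constant factor.

Part (i) does not require $\psi$ to be a trigonometric polynomial. The harmonics above $M$ are restricted only by being no larger than the dominant one.

*Proof of Corollary 3.1:* The upper bound follows from (i) and Lemma 2.1. If $p=P(M,\mathcal F)$, then (ii) forces $48p\min(p,1+\mathcal F)>M$. Hence $\sqrt M<7p$ and $M/(1+\mathcal F)<48p$, and we add these inequalities. ∎

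## 4. Synchronization through a chain and a ring

We prove Theorem 3.1(i) by contradiction. If no chain-and-ring medium gives $\sigma>0$, the rings bound a certain function on two rays in the right half-plane by its value at $0$. The following lemma carries such a bound across the imaginary axis. Averaging over the rate of the chain will then gain an exponential factor which outweighs the loss in the lemma.

Chains and rings correspond to triangular and circulant matrices. These are standard test matrices in the study of functions preserving nonnegativity of matrices, a problem posed by Loewy and London [10] (see [5]).

**Lemma 4.1.** *Let $0<\varepsilon\le\pi/2$, and suppose that*

$$S(z)=\sum_{0<|m|\le N}\frac{a_m}{z+im}$$

*satisfies $|S|\le W$ on the rays $\arg z=\pm(\pi/2-\varepsilon)$. Then*

*(a) $|S(z)|\le e^{7\varepsilon N}W$ whenever $\operatorname{Re}z=-|z|/3$;*

*(b) $|a_m|\le e^{8\varepsilon N}W$ for all $m$.*

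*Proof:* Put $\tau=\pi/(\pi+2\varepsilon)$. The map $w=(-z)^\tau$ takes the sector $|\arg(-z)|<\pi/2+\varepsilon$ onto the right half-plane. It takes the pole $-im$ to $w_m=(im)^\tau$, whose argument is $\pm(\pi/2-\tau\varepsilon)$. The factors

$$B_m(z)=\frac{w-w_m}{w+\overline{w_m}}$$

have modulus $1$ on the boundary of the sector and cancel the poles of $S$. By the maximum principle,

$$\Big|S\prod_mB_m\Big|\le W\tag{4.1}$$

in the sector.

Let $z\neq0$ lie in the closed left half-plane, at an angle $\vartheta\in[0,\pi]$ from $-im$. Writing $w$ and $w_m$ in polar form gives

$$|B_m(z)|^{-2}=\frac{\sinh^2X+\sin^2\big(\tau(\varepsilon+\vartheta/2)\big)}{\sinh^2X+\sin^2(\tau\vartheta/2)},\qquad X=\frac\tau2\log\Big|\frac zm\Big|.\tag{4.2}$$

We have $\tau(\varepsilon+\vartheta/2)\le\pi/2$, and $\sin x/x$ decreases on $(0,\pi/2]$. Hence, for $\vartheta>0$,

$$|B_m(z)|^{-1}\le1+2\varepsilon/\vartheta\le e^{2\varepsilon/\vartheta}.\tag{4.3}$$

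On each of the rays in (a), $N$ poles have $\vartheta=\vartheta_0=\arcsin\frac13$ and the other $N$ have $\vartheta=\pi-\vartheta_0$. Since $2/\vartheta_0+2/(\pi-\vartheta_0)<7$, part (a) follows from (4.1).

For (b) we evaluate (4.1) at $z=-ik$. We take $k>0$, the other case being symmetric. This gives

$$|a_k|\le W\,|B_k'(-ik)|^{-1}\prod_{m\ne k}|B_m(-ik)|^{-1}.$$

Here

$$|B_k'(-ik)|^{-1}=\frac{2k\sin(\tau\varepsilon)}{\tau}\le2\varepsilon N\le e^{\varepsilon N}.$$

By (4.3), the factors with $m<0$ contribute at most $e^{2\varepsilon N/\pi}$. For $m>0$ we have $\vartheta=0$ and $|\log(k/m)|\ge|k-m|/N$, so (4.2) gives

$$|B_m(-ik)|^{-2}\le1+\frac{4\varepsilon^2N^2}{(k-m)^2}.$$

Each value of $|k-m|$ occurs at most twice, so these factors contribute at most

$$\prod_{j\ge1}\Big(1+\frac{4\varepsilon^2N^2}{j^2}\Big)=\frac{\sinh2\pi\varepsilon N}{2\pi\varepsilon N}\le e^{2\pi\varepsilon N}.$$

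Since $1+2/\pi+2\pi<8$, we obtain (b). ∎

*Proof of Theorem 3.1(i):* Multiplying $h$ by a positive constant, we may assume that $\max|\gamma_m|=1$.

We first describe the ring. Let $\nu=\lceil10\sqrt M\rceil$ and $\rho=e^{-\mathcal F/\nu}$. With $\Pi$ the cyclic shift of order $\nu$, set

$$K=(1+\rho)I-\Pi-\rho\,\Pi^{-1}.$$

For $\delta,t>0$, the matrix $\delta+tK$ describes a ring with forward rate $t$, backward rate $\rho t$ and decay rate $\delta$. Its affinity is $\mathcal F$. Among the eigenvalues of $K$ are

$$\zeta_\pm=(1+\rho)\Big(1-\cos\frac{2\pi}\nu\Big)\pm i(1-\rho)\sin\frac{2\pi}\nu .$$

Their arguments are $\pm(\pi/2-\varepsilon)$, where $0<\varepsilon\le\pi/2$ and

$$\tan\varepsilon=\coth\Big(\frac{\mathcal F}{2\nu}\Big)\tan\frac\pi\nu .$$

The concavity of $\arctan$ and the inequality $\coth x\le1+1/x$ give $\varepsilon\le\pi/\nu+2\pi/\mathcal F$. Together with $\varepsilon\le\pi/2$, this yields

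$$\frac\pi\nu\le\varepsilon\le\frac\pi\nu+\frac8{1+\mathcal F}.\tag{4.4}$$

The chain has $2\ell$ species, where

$$\ell=\lceil50\,\varepsilon M\rceil+5.\tag{4.5}$$

The cells secrete the first species of the chain. Each species is converted to the next at rate $\kappa$, and the last is converted at the same rate to the first species of the ring. Since $10\sqrt M\le\nu\le11\sqrt M$, (4.4) gives $\ell\ge\nu$ and

$$2\ell+\nu\le100\,\varepsilon M+12+11\sqrt M\le55\sqrt M+\frac{800M}{1+\mathcal F}.$$

The medium therefore has the required size and affinity.

Define

$$R_\kappa(z)=-\sum_{m\ne0}\frac{\gamma_m}{(\kappa+im)^{2\ell}(z+im)}.$$

If the cells sense the $j$-th species of the ring, then

$$G(s)=\Big(\frac{\kappa}{s+\kappa}\Big)^{2\ell}\big[(s+\delta+tK)^{-1}\big]_{j1},\qquad\sigma=-\kappa^{2\ell}\big[R_\kappa(\delta+tK)\big]_{j1}.$$

Suppose that $\sigma\le0$ for all $\kappa,t,\delta>0$ and all $j$. Then the circulant matrix $R_\kappa(\delta+tK)$ is nonnegative. Its row sums equal $R_\kappa(\delta)$, so its eigenvalues $R_\kappa(\delta+t\zeta_\pm)$ have modulus at most $R_\kappa(\delta)$. Letting $\delta\to0$, we get

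$$|R_\kappa(z)|\le R_\kappa(0)\qquad\text{for }\arg z=\pm(\pi/2-\varepsilon).\tag{4.6}$$

We now truncate. Put $N=2M$, let $S_\kappa$ be the part of the sum $R_\kappa$ with $|m|\le N$, and let

$$T(\kappa)=\sum_{|m|>N}\frac1{|m|(\kappa^2+m^2)^\ell},\qquad W(\kappa)=S_\kappa(0)+\nu T(\kappa).$$

On the rays in (4.6) we have $|z+im|\ge|m|\sin\varepsilon\ge2|m|/\nu$. Hence, on these rays,

$$|S_\kappa(z)|\le R_\kappa(0)+\frac\nu2T(\kappa)\le S_\kappa(0)+\Big(1+\frac\nu2\Big)T(\kappa)\le W(\kappa).$$

Thus Lemma 4.1 applies to $S_\kappa$. We will derive incompatible bounds for

$$\mathcal I=\int_0^\infty\kappa^{\ell-1}W(\kappa)\,d\kappa .$$

Write $C_j=\int_{-\infty}^\infty\operatorname{sech}^jx\,dx$, so that $C_j\le\pi$ for $j\ge1$. We shall use

$$\int_0^\infty\frac{\kappa^{j-1}\,d\kappa}{(\kappa^2+m^2)^j}=\frac{C_j}{(2|m|)^j},\qquad\int_0^\infty\frac{\kappa^{\ell-1}\,d\kappa}{(\kappa+s)^{2\ell}}=\frac{2C_{2\ell}}{(4s)^{\ell}}.\tag{4.7}$$

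The first formula follows by substituting $\kappa=|m|e^x$. The second follows by substituting $\kappa=se^{2x}$ when $s>0$, and extends analytically to $s\notin(-\infty,0]$. In particular, $\mathcal I$ is finite.

Lemma 4.1(b), applied at the dominant harmonic, gives $W(\kappa)\ge e^{-16\varepsilon M}(\kappa^2+M^2)^{-\ell}$. Therefore

$$\mathcal I\ge e^{-16\varepsilon M}\,C_\ell\,(2M)^{-\ell}.\tag{4.8}$$

For the upper bound, let $\Gamma$ be the positively oriented boundary of the sector $\operatorname{Re}z>-|z|/3$, and set

$$J(\kappa)=\frac1{2\pi i}\int_\Gamma S_\kappa(z)\Big(\frac{4\kappa z}{(\kappa+z)^2}\Big)^\ell\frac{dz}z .$$

At a point of $\Gamma$ with $|z|=\kappa e^x$,

$$\Big|\frac{4\kappa z}{(\kappa+z)^2}\Big|=\frac2{\cosh x-1/3}\le3\operatorname{sech}x .$$

Hence Lemma 4.1(a) gives

$$|J(\kappa)|\le3^\ell e^{14\varepsilon M}W(\kappa).\tag{4.9}$$

The integrand is regular at $0$ and is $O(|z|^{-2})$ at infinity. Its only poles in the sector are the points $-im$. Summing the residues, we find

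$$\kappa^\ell J(\kappa)=\sum_{0<|m|\le N}\frac{\gamma_m}{(im)^{\ell+1}}\Big(\frac{2\kappa m}{\kappa^2+m^2}\Big)^{2\ell}.$$

With $\mu=\sum_{0<|m|\le N}\gamma_m(im)^{-\ell-1}$, the two formulas (4.7) now give

$$\int_0^\infty\kappa^{\ell-1}J(\kappa)\,d\kappa=C_{2\ell}\,\mu,\qquad\int_0^\infty\kappa^{\ell-1}S_\kappa(0)\,d\kappa=-2\cdot4^{-\ell}C_{2\ell}\,\mu .$$

The second integral is thus an exponentially small multiple of the first. Using (4.9), (4.5) and $50\log\frac43>14$, we obtain

$$\Big|\int_0^\infty\kappa^{\ell-1}S_\kappa(0)\,d\kappa\Big|\le2\Big(\frac34\Big)^\ell e^{14\varepsilon M}\,\mathcal I\le2\Big(\frac34\Big)^5\mathcal I\le\frac{\mathcal I}2 .$$

At least half of $\mathcal I$ must therefore come from the term $\nu T$. By (4.7) and $\nu\le\ell$,

$$\mathcal I\le2\nu\int_0^\infty\kappa^{\ell-1}T(\kappa)\,d\kappa=\frac{4\nu C_\ell}{2^\ell}\sum_{m>N}m^{-\ell-1}\le4C_\ell\,(4M)^{-\ell}.$$

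Comparison with (4.8) gives $2^\ell\le4e^{16\varepsilon M}$, which contradicts (4.5). Hence $\sigma>0$ for some $\kappa,t,\delta$ and $j$. ∎

## 5. $\lambda$–$\omega$ oscillators which no small medium synchronizes

For Theorem 3.1(ii) we need one oscillator which has the wrong sign for all media of a given size and affinity, whatever their wiring and rates. We use $\lambda$–$\omega$ oscillators as in section 6 of [7], allowing a polynomial output:

$$\dot u=(1-u^2-v^2)u-v+F(u)\langle c,y\rangle,\qquad\dot v=u+(1-u^2-v^2)v.\tag{5.1}$$

**Lemma 5.1.** *Given $\gamma_1,\dots,\gamma_N\in\mathbb C$, there are real polynomials $F(u)$ and $h(u,v)$, with $h>0$ on the unit circle, for which (5.1) has these coefficients in (2.1), and $\gamma_m=0$ for $m>N$.*

*Proof:* We have $\bar x=(\cos t,\sin t)$ and $q=\frac1{2\pi}(-\sin t,\cos t)$. Let $F$ be the polynomial with $F(\cos t)\sin t=\sum_{m=1}^N\sin mt$. Then $Z_m=i/(4\pi)$, and hence $\gamma_m=mH_m/2$, for $1\le m\le N$. Take

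$$h=h_0+\operatorname{Re}\sum_{m=1}^N\frac{4\gamma_m}m(u+iv)^m$$

with $h_0$ large. ∎

We next recall two bounds on the eigenvalues $\lambda$ of the generator of an irreducible Markov chain.

- If the chain has $p\ge2$ states, then $|\operatorname{Im}\lambda|\le\cot(\pi/p)\,|\operatorname{Re}\lambda|$ (Dmitriev and Dynkin [6]).
- If all its cycles have affinity at most $\mathcal F<\infty$, then $|\operatorname{Im}\lambda|\le\frac{\mathcal F}{2\pi}|\operatorname{Re}\lambda|$ (Ohga, Ito and Kolchinsky [12], eqs. (3) and (10), proved there for all eigenvalues).

**Lemma 5.2.** *If a medium has at most $p$ species and affinity at most $\mathcal F$, then the eigenvalues of $L$ satisfy*

$$|\arg\lambda|\le\frac\pi2-\varepsilon,\qquad\varepsilon=\frac1{\min(p,1+\mathcal F)}.\tag{5.2}$$

*Proof:* It suffices to treat each irreducible diagonal block $L'$ of $L$. By the Perron–Frobenius theorem, $L'$ has a positive left eigenvector, with an eigenvalue $\lambda_0>0$. Let $V$ be the diagonal matrix formed from this vector. Then $V(\lambda_0-L')V^{-1}$ is a Markov generator with the same cycle affinities as $L'$. The claim follows from the two bounds above, since $\pi/p\ge1/p$, $\arctan(2\pi/\mathcal F)\ge1/(1+\mathcal F)$, and translation by $\lambda_0$ maps the sector (5.2) into itself. ∎

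The location of the eigenvalues is not enough for our purpose. The matrix $L$ may be far from normal, and estimating each eigenvalue separately would cost a factor $\varepsilon^{-p}$. The next lemma gives bounds whose constants depend neither on $\varepsilon$ nor on the rates. Its starting point (5.3) is the representation of diagonal resolvent entries familiar from Kingman's theory of regenerative phenomena [8].

**Lemma 5.3.** *For a medium as in Lemma 5.2, and all $\omega,a>0$:*

*(a) $G(\omega)\le\max(1,a/\omega)^p\,G(a)$;*

*(b) $|G(\pm i\omega)|\le e^{2p}G(\omega)$;*

*(c) $|G(\zeta)|\le23^p\,G(\omega)$ for $\zeta=\omega e^{\pm i(\pi/2+\varepsilon/2)}$.*

*Proof:* Write $G=A/D$, with $D(s)=\det(s+L)$ and $A(s)=\langle c,\operatorname{adj}(s+L)b\rangle$. The coefficients of $D$ are sums of principal minors of $L$. The coefficients of each entry of $\operatorname{adj}(s+L)$ are sums of entries of adjugates of principal submatrices of $L$. All of these are nonnegative. Therefore $|A(s)|\le A(|s|)$, and $\omega^pG(\omega)$ is nondecreasing. Also $G(\omega)$ is nonincreasing, being the Laplace transform of a nonnegative function. This proves (a).

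For (b) it suffices to show that $|D(i\omega)|\ge e^{-2p}D(\omega)$. Replacing $L$ by $L/\omega$, we may take $\omega=1$. Let $L_j$ be $L$ with row and column $j$ deleted. The Schur complement formula gives, for $\operatorname{Re}s\ge0$,

$$\Phi_j(s):=\frac{\det(s+L)}{\det(s+L_j)}=\Phi_j(0)+s+\int_0^\infty(1-e^{-sr})\varphi_j(r)\,dr.\tag{5.3}$$

Here $\Phi_j(0)>0$ and

$$\varphi_j(r)=\sum_{k,l\neq j}L_{jk}\big[e^{-rL_j}\big]_{kl}L_{lj}\ge0 .$$

Let $s=\delta+i$ with $\delta>0$, and put $\theta=\sqrt{2\pi\delta}$. Then

$$\operatorname{Re}\Phi_j+\theta\operatorname{Im}\Phi_j\ge\theta+\int_0^\infty\big[1-e^{-\delta r}(\cos r-\theta\sin r)\big]\varphi_j(r)\,dr .$$

The bracket is nonnegative. For $r\le\pi$ this holds because $\sin r\ge0$, and for $r\ge\pi$ because $\sqrt{1+\theta^2}\le e^{\pi\delta}$. Hence $|\Phi_j|\sqrt{1+\theta^2}\ge\theta$, and so

$$|\Phi_j(\delta+i)|^{-1}\le1+(2\pi\delta)^{-1/2}.$$

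Since $D'/D=\sum_j1/\Phi_j$, integration over $0<\delta<1$ gives

$$\log\Big|\frac{D(1+i)}{D(i)}\Big|\le p\big(1+\sqrt{2/\pi}\big)\le2p .$$

Finally, (5.3) gives $|\Phi_j(1+i)|\ge\operatorname{Re}\Phi_j(1+i)\ge\Phi_j(1)$. By induction on the size of the matrix, $|D(1+i)|\ge D(1)$. This proves the bound on $D$, and with it (b).

For (c), take the upper sign and let $\lambda$ be an eigenvalue of $L$. By (5.2), $|\zeta+\lambda|\ge\omega\sin(\varepsilon/2)$, while $|\zeta-i\omega|=2\omega\sin(\varepsilon/4)$. Thus $|i\omega+\lambda|\le3|\zeta+\lambda|$. Multiplying over the eigenvalues gives

$$|D(\zeta)|\ge3^{-p}|D(i\omega)|\ge(3e^2)^{-p}D(\omega),$$

and $3e^2<23$. ∎

*Proof of Theorem 3.1(ii):* By (2.2),

$$\sigma=\langle c,R(L)b\rangle,\qquad R(z)=\sum_{m\neq0}\frac{\gamma_m}{z+im}.\tag{5.4}$$

If we could take $R(z)=-1/(z+a)$ with $a>0$, we would have $\sigma=-G(a)$. We will approximate this function by one whose poles lie at the permitted points.

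Let $\varepsilon\le1$ be as in (5.2), and put

$$\eta=\sin\frac\varepsilon2\ge\frac\varepsilon3,\qquad\Delta=\Big\lceil\frac{22}\varepsilon\Big\rceil+1\le\frac{24}\varepsilon,\qquad a=p\Delta .$$

Divide the integers $a<m\le2a$ into the set $\Lambda=\{a+\Delta,a+2\Delta,\dots,2a\}$, which has $p$ elements, and the set $\Lambda'$ of the remaining $p(\Delta-1)$. Define

$$\phi_m(z)=\frac{2mz}{z^2+m^2},\qquad E(z)=\prod_{m\in\Lambda}\phi_m(z)\prod_{m\in\Lambda'}\big(1-2\eta\,\phi_m(z)\big).$$

We first show that $E$ is large at $-a$. We have $\phi_m(-a)\le-4/5$, and $1+8\eta/5\ge1+\varepsilon/2\ge(3/2)^\varepsilon$. Hence

$$|E(-a)|\ge\Big[\frac45\Big(\frac32\Big)^{22}\Big]^p\ge5900^p.\tag{5.5}$$

Next we bound $E$ on the rays $\arg z=\pm(\pi/2-\varepsilon/2)$. There

$$\operatorname{Re}\frac1{\phi_m(z)}=\frac\eta2\Big(\frac{|z|}m+\frac m{|z|}\Big)\ge\eta .$$

This implies $|1-2\eta\phi_m|\le1$, and also $|\phi_m|\le1/\eta\le3p$.

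Put $t=|z|/a$. If $t\le1/2$ or $t\ge4$, then $|\phi_m|\le6\min(t,1/t)$ for all $m\in\Lambda$. For $1/2\le t\le4$ we use the inequality $|\phi_m|\le4a/\big||z|-m\big|$. Order the elements of $\Lambda$ by their distance from $|z|$. The $(j+1)$-th is at distance at least $j\Delta/2$, so its factor is at most $8p/j$. Using the bound $3p$ for the nearest element, we get

$$\prod_{m\in\Lambda}|\phi_m|\le3p\,\frac{(8p)^{p-1}}{(p-1)!}\le(16e)^p\le44^p .$$

In all cases, therefore,

$$|E(z)|\le\big(176\min(t,1/t)\big)^p.\tag{5.6}$$

Now set

$$R(z)=\frac1{z+a}\Big(\frac{E(z)}{E(-a)}-1\Big).$$

This is a nonzero real rational function which vanishes at infinity. Its singularity at $-a$ is removable, and its poles are simple and lie among the points $\pm im$, $a<m\le2a$. It therefore has the form (5.4), with $\gamma_{-m}=\overline{\gamma_m}$. Lemma 5.1 supplies an oscillator with these coefficients. Its harmonics do not exceed $2a\le48p/\varepsilon$, as required.

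Consider any medium with at most $p$ species and affinity at most $\mathcal F$. By Lemma 5.2, the spectrum of $L$ lies inside the sector $|\arg z|<\pi/2-\varepsilon/2$. The function $E(z)/(z+a)$ is analytic on the closed sector and is $O(|z|^{-2})$ at infinity. Cauchy's formula on the boundary $\Gamma'$ of this sector gives

$$\sigma+G(a)=-\frac1{2\pi i}\int_{\Gamma'}\frac{E(z)}{E(-a)}\,\frac{G(-z)}{z+a}\,dz .$$

On $\Gamma'$ we have $|z+a|\ge a\max(1,t)$, and Lemma 5.3(a),(c) gives

$$|G(-z)|\le23^p\max(1,1/t)^p\,G(a).$$

Combining this with (5.5) and (5.6), we obtain

$$|\sigma+G(a)|\le\frac{G(a)}\pi\Big(\frac{176\cdot23}{5900}\Big)^p\Big(\int_0^1dt+\int_1^\infty\frac{dt}{t^{p+1}}\Big)\le\frac{G(a)}2 .$$

Thus $\sigma\le-G(a)/2$, which is negative unless $G\equiv0$. ∎

The obstruction survives perturbation of the oscillator. By Lemma 5.3(a),(b), we have $|G(im)|\le(e^2a)^pG(a)$ for every $m\ne0$. Hence $\sigma<0$ continues to hold, for all these media at once, for any oscillator whose coefficients $\tilde\gamma_m$ satisfy

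$$\sum_{m\ne0}|\tilde\gamma_m-\gamma_m|<\tfrac12(e^2a)^{-p}.$$

## 6. Application to oscillators with simple spectra

We have not optimized the constants in Theorem 3.1. For oscillators with simple spectra, elementary arguments give much smaller media.

**Proposition 6.1.** *Assume that $\psi\not\equiv0$.*

*(i) If the dominant harmonic is the first, then a chain of at most five species synchronizes the oscillator.*

*(ii) If exactly $N$ of the coefficients $\gamma_m$, $m\ge1$, are nonzero, then a chain of at most $2N+1$ species synchronizes the oscillator.*

*(iii) The oscillator (1.3), for which $N=1$, is not synchronized by any medium with fewer than three species.*

In particular, for $\lambda$–$\omega$ oscillators with an affine output and $\psi\not\equiv0$, the worst-case number of species is exactly three.

*Proof:* A chain of $j$ species with all rates equal to $\kappa$ has $G(s)=\kappa^{j-1}(s+\kappa)^{-j}$. As $\kappa\to0$,

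$$\kappa^{1-j}\sigma=\mu_j-j\kappa\mu_{j+1}+O(\kappa^2),\qquad\mu_j=\sum_{m\ne0}\gamma_m(im)^{-j}.\tag{6.1}$$

For (i), choose $j\in\{2,3,4,5\}$ with $\operatorname{Re}(\gamma_1i^{-j})\ge|\gamma_1|/\sqrt2$. Then

$$\mu_j\ge2|\gamma_1|\Big(\frac1{\sqrt2}-\sum_{m\ge2}m^{-2}\Big)>0,$$

so that $\sigma>0$ for small $\kappa$.

For (ii), suppose that $\sigma\le0$ for all $\kappa>0$ and all $j\le2N+1$. Then $\mu_j\le0$ for these $j$. Consider the function $z^{-1}\prod_m(1+m^2z^{-2})$, where the product is over the $N$ harmonics present. It vanishes at the corresponding points $\pm im$, and it is a positive combination of $z^{-1},z^{-3},\dots,z^{-2N-1}$. Hence $\mu_1=\mu_3=\cdots=\mu_{2N+1}=0$. Now (6.1) gives $\mu_{j+1}\ge0$ for odd $j\le2N-1$, so that $\mu_1=\mu_2=\cdots=\mu_{2N}=0$. This is a nonsingular Vandermonde system for the $2N$ nonzero coefficients $\gamma_m$, a contradiction.

For (iii), the computation in Lemma 5.1 gives $\gamma_1=-i/4$. By (5.4),

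$$\sigma=-\tfrac12\langle c,\chi(L)b\rangle,\qquad\chi(z)=(1+z^2)^{-1}.$$

The case $p=1$ is immediate. If $p=2$, then $L$ has real eigenvalues $0<\lambda_1\le\lambda_2$, and its diagonal entries are at most $\lambda_2$. By interpolation,

$$\chi(L)=\chi(\lambda_2)I-\chi'(\lambda_*)(\lambda_2I-L)$$

for some $\lambda_*\in[\lambda_1,\lambda_2]$. Since $\chi'(\lambda_*)<0$, this matrix is nonnegative. Its entries are positive on the diagonal and wherever $L_{ij}\neq0$. Thus $\sigma<0$ unless $G\equiv0$. ∎

## 7. Discussion

Theorem 3.1 shows that the sign which governs synchronization at weak coupling can be corrected without altering the cells, and that the number of species can be traded against thermodynamic driving in doing so. The irreversible steps of the chain in section 4 are not essential. They lie on no cycle, so small reverse rates can be added without changing the affinity or the sign of $\sigma$.

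Positivity is what makes the problem nontrivial. If $c$ could be negative, one species would suffice whenever $\psi\not\equiv0$, because the Laplace transform of $\psi$ does not vanish identically. Linearity matters less. The formula for $\sigma$ in [7] involves only the linearization of the environment at its stable steady state. Theorem 3.1(ii) therefore also applies to nonlinear environments whose linearization is a medium of the stated size and affinity, with $G\not\equiv0$.

The result also has a probabilistic reading. Up to normalization, the kernels $\langle c,e^{-rL}b\rangle$ are the densities of absorption times of Markov chains with at most $p$ transient states. By the separation theorem for convex sets, Theorem 3.1 with $\mathcal F=\infty$ says the following. A mixture of such laws can have a characteristic function vanishing at $1,2,\dots,M$ if $p\ge55\sqrt M$, and cannot if $48p^2\le M$. Without cycles, $p$ must be of order $M$. This contrasts with the problem of minimizing the variance, where cycles give no advantage [1].

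Our conclusions concern local stability at weak coupling, and the lower bound is a worst-case statement: Proposition 6.1 shows that many oscillators need very few species. We have also controlled only the sign of $\sigma$. Its magnitude, and the range of $\beta$ in which Lemma 2.1 applies, may be very small. It remains to find the size of the medium needed for a prescribed rate of synchronization, and the sharp constants in Corollary 3.1.
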